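\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MB}{\operatorname{MinBis}}
\newcommand{\MC}{\operatorname{MaxCut}}

\title{Limits, symmetry breaking and bisection on sparse graphs:\\
the Zdeborov\'a--Boettcher conjecture fails in degrees three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Are minimum bisection and maximum cut the same problem on a large random regular graph? Such a graph is locally a tree, and on a tree one can exchange cut and uncut edges by flipping every other vertex. Zdeborov\'a and Boettcher conjectured in 2010 that this symmetry holds globally, so that the two optima add up to the number of edges to leading order. We disprove the conjecture for random cubic and $4$-regular graphs. For almost all sizes $n$, in the sense of logarithmic density, the sum falls short by an amount linear in $n$. The proof takes limits of energy landscapes of the $\pm1$ spin glass. It shows that ferromagnetic order sets in continuously in these degrees, and that weakly ordered ground states can be rebalanced at no cost in every degree. As a consequence, graph neural networks with odd activations and symmetric random inputs are suboptimal for bisection, by a margin that does not depend on their depth, width or weights.
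\end{abstract}

\section{Introduction}

Graph limits describe what graphs of different sizes have in common. \citet{LJ} use the action convergence of \citet{BS} to prove that graph neural networks (GNNs) transfer between discretizations of a sparse limit. This notion of limit records what \emph{every} signal on a graph can do, so it contains the values of combinatorial optimization problems. For random regular graphs, a standard benchmark for learned solvers, even basic relations between these values have been in doubt.

The best known proposed relation is a symmetry. Let $G_{n,d}$ be a uniformly random $d$-regular graph on $n$ vertices. Let $\MC$ be its largest cut, and $\MB$ its smallest cut into two equal halves. \citet{ZB} conjectured that
\begin{equation}\label{eq:zb}
\MB(G_{n,d})+\MC(G_{n,d})=\frac{dn}{2}+o(n).
\end{equation}
They derived \eqref{eq:zb} by the cavity method and tested it numerically for $3\le d\le10$. It appears in the recent problem list of \citet{Ban}. For GNNs it would mean that a single sign-symmetric architecture could in principle be optimal for both tasks.

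We show that \eqref{eq:zb} is false in its first two cases. The reason is that some spins of an optimal configuration can be flipped for free. A bisection can gain by giving its rigid spins a small ferromagnetic bias and restoring the balance with the free ones. To prove this, we give the edges random signs of mean $t$ and increase $t$ until the unconstrained optimum starts to improve. We then need to know that the order at this point is weak, and that weak order can be rebalanced \emph{exactly}, since the gain is tiny. Both facts have to be established without solving the spin glass.

\textbf{Contributions.}
\begin{enumerate}[topsep=0pt,itemsep=0ex,leftmargin=0.5cm]
\item We disprove \eqref{eq:zb} for $d=3$ and $d=4$ (Theorem~\ref{thm:main}). The proof uses no numerical input.
\item For these degrees we prove an inequality expressing that the zero-temperature transition from spin glass to ferromagnet is continuous (Theorem~\ref{thm:cont}).
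\item For every $d\ge3$ we show that ground states with weak ferromagnetic order can be rebalanced (Theorem~\ref{thm:rebalance}). The main step identifies the local limit of the ground states with the solution set of a $2$-SAT formula in which each literal implies finitely many others.
\item We deduce a lower bound for GNNs with odd activations (Corollary~\ref{cor:gnn}).
\end{enumerate}

\subsection{Related work}

\citet{DMS} proved \eqref{eq:zb} up to an error $o(\sqrt d)\,n$ as $d\to\infty$. At that precision, \citet{AMS} give local algorithms that are optimal for both problems under a no-overlap-gap hypothesis. At fixed degree, the maximum cut and the maximum bisection have limiting densities \citep{BGT,Hua}, and \citet{AL} recently showed that these are equal. Bounds for $d=3,4$ appear in \citet{DDSW}. \citet{LW} study the transfer of optimal values across sizes, including the difficulty caused by balance constraints.

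It was known that \eqref{eq:zb} fails for Erd\H{o}s--R\'enyi graphs, where sparse regions can offset a magnetized dense region \citep{SZ,ZB}. Regularity was expected to prevent this. In our argument the free spins play the part of the sparse regions. Free spins were studied numerically by \citet{Boe}, and the ferromagnetic transition by \citet{CKR}.

Several of our tools are borrowed. Cavity increments go back to \citet{ASS}, and invariance under perturbations to \citet{AC} and \citet{Pan}. Lemma~\ref{lem:interp} is an interpolation bound of the type in \citet{Gue} and \citet{FL}, proved by the scheme of \citet{BGT}, \citet{Gam} and \citet{Sal}. Lemma~\ref{lem:basic}(iii) is a second moment argument as in \citet{MNS}. We also use implication graphs \citep{APT} and the counting of trifurcations \citep{BK}.

\section{Background}\label{sec:background}

\paragraph{Notation} The degree $d\ge3$ is fixed, constants may depend on it, and $n$ is even. We write $T$ for the infinite $d$-regular tree and $B_R(v)$ for a ball. The \emph{lower logarithmic density} of a set $\cN$ of even integers is $\liminf_{x\to\infty}\frac{2}{\log x}\sum_{n\in\cN,\,n\le x}\frac1n$.

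\paragraph{Graph neural networks} We use the architecture of \citet{LJ}. For an adjacency matrix $A$, an input signal $X_0=X$, an activation $\varrho$ and parameters $h$, set
\[
[X_l]_f=\varrho\Big(\sum_g\sum_{k=0}^K h_{l,f,g,k}A^k[X_{l-1}]_g\Big).
\]
The last layer has a single feature, denoted $\Phi(h,A,X)$.

\paragraph{Signed graphs} Given signs $J_{uv}=\pm1$ on the edges of a multigraph and spins $\sigma_v=\pm1$, an edge is \emph{frustrated} if $\sigma_u\sigma_v\ne J_{uv}$ and \emph{satisfied} otherwise. The \emph{energy} $H(\sigma)$ is the number of frustrated edges. The \emph{cost} of the signed graph is $\min H$, and its \emph{balanced cost} is the minimum subject to $|\sum_v\sigma_v|\le1$.

To form $G(n,m,t)$, give each of $n$ vertices $d$ half-edges, choose $m$ disjoint pairs of half-edges uniformly at random, and give the resulting edges independent signs of mean $t\in[-1,1]$. Here we also allow odd $n$. Let $n\,c(n,t)$ and $n\,b(n,t)$ be the expected cost and balanced cost of $G(n,dn/2,t)$. Thus $n\,b(n,1)$ is the expected minimum bisection, and $n\,c(n,-1)$ is the expected number of edges missed by a maximum cut. Put
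\[
c_*:=\liminf_{n\to\infty}c(n,0),\qquad t_1:=0.55 .
\]
We use three standard facts \citep{Wor}.
\begin{enumerate}[label=(F\arabic*),itemsep=0ex]
\item Both costs change by $O(1)$ when an edge or a vertex is added. Their means in $G(n,m,t)$ change by $O(1)$ when $n$ or $m$ changes by one, and their variances are $O(n)$.
\item $G(n,dn/2,t)$ is simple with probability bounded away from zero. On this event its underlying graph has the law of $G_{n,d}$.
\item For each $\theta>0$ there is $\epsilon>0$ such that, with probability $1-o(1)$, every set of $s\le\epsilon n$ vertices spans at most $(1+\theta)s$ edges. Indeed, the expected number of violating $s$-sets is at most $(O(1)(s/n)^\theta)^s$.
\end{enumerate}

\begin{lemma}[Dependence on the bias]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item If $s\le t$, then $c(n,t)\le c(n,s)+O(n^{-1/2})$ and $b(n,t)\le b(n,s)+O(n^{-1/2})$.
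\item We have $c_*>0$ and $c(n,t)\le d(1-t)/4$.
\item If $d\in\{3,4\}$, then $c(n,t)=c(n,0)+o(1)$ uniformly for $t\in[0,t_1]$.
\end{enumerate}
\end{lemma}

The proofs for this section and the next are in Appendix~\ref{app:prelim}.

\section{Limits of energy landscapes}\label{sec:limits}

We describe a large signed graph by its response to small systems attached at random places.

\subsection{Gadgets and the perturbed model}

A \emph{gadget} $A$ consists of a finite set of spins, a real function $U_A$ of these spins called its potential, and a finite list of \emph{legs}. Each leg is a spin of $A$ together with a sign. To \emph{attach} $A$, join its legs by signed edges to distinct, uniformly random free half-edges, and add $U_A$ and the number of frustrated legs to the energy. We write $A\sqcup B$ for the disjoint union of gadgets.

Enumerate the gadgets with rational potentials. For a large integer $N$, let $q=\lfloor\sqrt N\rfloor$. Let $L=L(N)\to\infty$ so slowly that $L$ copies of each of the first $L$ gadgets have at most $N^{1/10}$ spins and legs in total, and $\sum\max|U_A|\le N^{1/10}$. For even $n\in[N,N\log N]$ and $t\in[0,1]$, define $\Gamma=\Gamma_N(n,t)$ as follows.
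\begin{enumerate}[itemsep=0ex]
\item Choose independent uniform integers $n'\in[n,n+q]$ and $Q\in[q,2q]$. Put $m=\lfloor dn'/2\rfloor-Q$ and sample $G(n',m,t)$. We call this the \emph{ordinary} part of $\Gamma$.
\item For each of the first $L$ gadgets, attach an independent number of copies, uniform on $\{0,\dots,L\}$.
\end{enumerate}
Let $C(n,t)$ be the expected minimum energy of $\Gamma$, with $N$ suppressed from the notation. By (F1),
\begin{equation}\label{eq:Cc}
C(n,t)=n\,c(n,t)+O(\sqrt N).
\end{equation}
Adding an edge of sign $J$ between two random free half-edges raises the expected minimum by an affine function of $J$, which we write as
\[
e(n,t)-J\varphi(n,t).
\]
The number $\varphi$ is our measure of ferromagnetic order.

\subsection{From finite graphs to cavity limits}

A \emph{port} is a gadget with one spin, one positive leg and zero potential. Attach $k$ ports to $\Gamma$. For $s\in\{\pm1\}^k$, let $\Lambda_k(s)\in[0,k]$ be the minimum energy when the port spins equal $s$, minus the minimum energy of $\Gamma$. The \emph{landscape} of a gadget with legs $(v_i,J_i)_{i\le k}$ is
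\[
\Lambda_A(\sigma):=U_A(\sigma)+\Lambda_k(J_1\sigma_{v_1},\dots,J_k\sigma_{v_k}).
\]

A \emph{cavity limit} is a sequence of triples $(N,n,t)$ with $N\to\infty$ along which $t$ converges and every $\Lambda_k$ converges in law. Every sequence with $N\to\infty$ has such a subsequence. In a cavity limit, the symbols $t,\Lambda_A,e,\varphi$ denote the limits. We let $\cS_A$ be the random set of minimizers of $\Lambda_A$, and put $w(A)=\E\min\Lambda_A$. We write $w_k(s_1,\dots,s_k)$ for the mean of $w(A)$ when $A$ is one spin with zero potential and $k$ legs, whose signs are independent with means $s_i$. Edges in series act like one edge carrying the product of their signs, so $w_2(s_1,s_2)=e-s_1s_2\varphi$.

\begin{lemma}[Properties of the limit]\label{lem:limit}
In every cavity limit the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item For gadgets $A,B$, the random function $\min_\sigma\Lambda_{A\sqcup B}(\sigma,\cdot)-\min\Lambda_A$ has the law of $\Lambda_B$. In particular, $w(A\sqcup B)=w(A)+w(B)$.
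\item Place finitely many finite subtrees of $T$ at independent uniform locations in $\Gamma$. Consider the least excess energy of $\Gamma$ as a function of their spins. Jointly with the signs, it converges in law to $\Lambda_A-\min\Lambda_A$. Here $A$ is the disjoint union of the subtrees, with potential $H$, a leg for each outgoing edge, and independent signs of mean $t$.
\item $e-s\varphi=w_d(t,\dots,t,s)-w_{d-1}(t,\dots,t)$ for all $s\in[-1,1]$.
\item $\frac12\big(C(n+2,t)-C(n,t)\big)\to w_d(t,\dots,t)-\frac d2(e-t\varphi)$.
\end{enumerate}
\end{lemma}

Property (a) has two consequences that we use throughout. For spins $u,v$ of $A$ and $x\ge0$, let $\rho_x(u,v)$ be the value of $\sigma_u\sigma_v$ if this product is constant on $\{\Lambda_A\le\min\Lambda_A+x\}$, and $0$ otherwise. Adding an edge of sign $J$ between $u$ and $v$ raises $\min\Lambda_A$ by
\begin{equation}\label{eq:edge}
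\frac12\int_0^1\big(|\rho_x(u,v)|-J\rho_x(u,v)\big)\,dx .
\end{equation}
Imposing the constraint $\sigma_u\sigma_v=J$ gives the same expression with upper limit $\infty$. If $A$ and $B$ each have a marked spin, $\rho_x(A,B)$ refers to the two marked spins of $A\sqcup B$.

\begin{lemma}[Positivity]\label{lem:psd}
The matrices $\rho_x(u,v)$ and $|\rho_x(u,v)|$ are positive semidefinite. So are the kernels $\E\rho_x(A,B)$ and $\E|\rho_x(A,B)|$ on marked gadgets.
\end{lemma}

\begin{lemma}[Products]\label{lem:product}
For any gadgets $A,B$, the set $\cS_{A\sqcup B}$ is almost surely the product of its projections to $A$ and to $B$.
\end{lemma}

\section{Main result: Symmetry breaking for bisection}\label{sec:main}

\subsection{Results for random regular graphs}

\begin{theorem}[Failure of the Zdeborov\'a--Boettcher conjecture]\label{thm:main}
Let $d\in\{3,4\}$. For every $\epsilon>0$ there are $\delta>0$ and a set $\cN$ of even integers, of lower logarithmic density at least $1-\epsilon$, such that
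\[
\MB(G_{n,d})+\MC(G_{n,d})\le\frac{dn}2-\delta n
\]
with probability tending to one as $n\to\infty$ in $\cN$. In particular, \eqref{eq:zb} is false.
\end{theorem}

We deduce this in Appendix~\ref{app:main} from the next two theorems. The first says that an ordered system grows at a strictly lower cost per vertex than the spin glass. The order therefore cannot remain strong, as $n$ grows, while the cost remains close to $c_*$.

\begin{theorem}[Continuity of the transition]\label{thm:cont}
Let $d\in\{3,4\}$. There is $\kappa>0$ such that, as $N\to\infty$, uniformly in even $n\in[N,N\log N-2]$ and $t\in[t_1,1]$,
\[
C(n+2,t)-C(n,t)\le 2c_*-\kappa\,\varphi(n,t)^2+o(1).
\]
\end{theorem}

\paragraph{Proof sketch} The cost of a new vertex is an even polynomial in the signs of its edges. By Lemma~\ref{lem:limit}(c), its quadratic part cancels the bias term of the edges. For $d=3$ what remains is an interpolation bound for the spin glass, and diluting the legs strictly improves this bound unless $\varphi=0$. For $d=4$ there is also a quartic term, whose sign is given by Lemma~\ref{lem:psd}. Details are in Appendix~\ref{app:cont}.

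\begin{theorem}[Rebalancing]\label{thm:rebalance}
Let $d\ge3$ and $t_2<1$. There is $\eta>0$ with the following property. For every $\delta>0$, all large $N$, all even $n\in[N,N\log N]$ and all $t\in[0,t_2]$,
\[
|\varphi(n,t)|\le\eta\ \text{ and }\ c(n,t)\ge c_*/3\quad\Longrightarrow\quad b(n,t)\le c(n,t)+\delta .
\]
\end{theorem}

It is essential that $\eta$ does not depend on $\delta$.

\paragraph{Proof sketch} By Lemma~\ref{lem:product}, the ground states look locally like the solutions of a $2$-SAT formula on $T$. Infinite chains of implications could be glued into structures that branch at bounded intervals. These would give small dense subgraphs, contradicting (F3). So every literal can be made true by a finite flip. Such a flip costs exactly zero, because local energy differences are integers. When $\varphi\to0$, the law of the formula is symmetric under negation, and finite flips reach both signs of the magnetization. Details are in Appendix~\ref{app:rebalance}.

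\subsection{Results for graph neural networks}

\begin{corollary}[Odd networks are suboptimal]\label{cor:gnn}
Let $d,\delta,\cN$ be as in Theorem~\ref{thm:main}. Fix a GNN with an odd activation, such as $\tanh$. Let the inputs $X_v$ be i.i.d., symmetric and almost surely nonzero. Partition $G_{n,d}$ by the sign of $\Phi(h,A,X)_v$, using the sign of $X_v$ when the output is zero. Then for all large $n\in\cN$, the expected number of cut edges is at least $\E\MB(G_{n,d})+\delta n/2$.
\end{corollary}

The margin is the same for all depths, widths and parameters, so it cannot be removed by training. The proof is in Appendix~\ref{app:main}.

\subsection{Scope and limitations}

We do not assume that $\E\MB(G_{n,d})/n$ converges, which is why Theorem~\ref{thm:main} allows exceptional sizes. If it does converge, the gap holds for all large even $n$, since the maximum cut density converges. The constant $\eta$, and hence $\delta$, comes from compactness and is not explicit. Our result is therefore compatible with a gap too small to appear in the simulations of \citet{ZB}.

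\section{Discussion and Future directions}

Local information does not distinguish bisection from maximum cut, but the optima differ in degrees three and four. A GNN that is to be optimal for bisection on these graphs must break the symmetry between the two sides, for instance through its activation or its inputs.

We make no claim about \eqref{eq:zb} for $d\ge5$. Theorem~\ref{thm:rebalance} holds in those degrees, but the cost of a vertex then has further terms whose signs we do not control. It would also be interesting to compute the gap, and to decide whether asymmetric local algorithms can capture part of it.

\begin{thebibliography}{99}\small
\bibitem[Aizenman and Contucci(1998)]{AC} M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{J. Stat. Phys.} 92, 1998.
\bibitem[Aizenman et al.(2003)]{ASS} M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 2003.
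\bibitem[Aronow and Lopatto(2026)]{AL} P. M. Aronow and P. Lopatto. Maximum cut and maximum bisection in random regular graphs. arXiv:2609.19057, 2026.
\bibitem[Aspvall et al.(1979)]{APT} B. Aspvall, M. Plass and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Inform. Process. Lett.} 8, 1979.
\bibitem[Backhausz and Szegedy(2022)]{BS} \'A. Backhausz and B. Szegedy. Action convergence of operators and graphs. \emph{Canad. J. Math.} 74, 2022.
\bibitem[Bandeira(2026)]{Ban} A. S. Bandeira. Bisections of large random sparse regular graphs (problems 32 and 33). \emph{Randomstrasse 101}, February 2026.
\bibitem[Bayati et al.(2013)]{BGT} M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.} 41, 2013.
\bibitem[Boettcher(2003)]{Boe} S. Boettcher. Numerical results for ground states of spin glasses on Bethe lattices. \emph{Eur. Phys. J. B} 31, 2003.
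\bibitem[Burton and Keane(1989)]{BK} R. Burton and M. Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121, 1989.
\bibitem[Castellani et al.(2005)]{CKR} T. Castellani, F. Krzakala and F. Ricci-Tersenghi. Spin glass models with ferromagnetically biased couplings on the Bethe lattice. \emph{Eur. Phys. J. B} 47, 2005.
\bibitem[Dembo et al.(2017)]{DMS} A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45, 2017.
\bibitem[D\'iaz et al.(2003)]{DDSW} J. D\'iaz, N. Do, M. Serna and N. Wormald. Bounds on the max and min bisection of random cubic and random 4-regular graphs. \emph{Theoret. Comput. Sci.} 307, 2003.
\bibitem[El Alaoui et al.(2023)]{AMS} A. El Alaoui, A. Montanari and M. Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. \emph{Random Structures Algorithms} 63, 2023.
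\bibitem[Franz and Leone(2003)]{FL} S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.} 111, 2003.
\bibitem[Gamarnik(2014)]{Gam} D. Gamarnik. Right-convergence of sparse random graphs. \emph{Probab. Theory Related Fields} 160, 2014.
\bibitem[Guerra(2003)]{Gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem[Huang(2018)]{Hua} B. Huang. Convergence of maximum bisection ratio of sparse random graphs. \emph{Electron. Commun. Probab.} 23, 2018.
\bibitem[Le and Jegelka(2023)]{LJ} T. Le and S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. \emph{NeurIPS}, 2023.
\bibitem[Le and Weber(2026)]{LW} T. Le and M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
\bibitem[Mossel et al.(2015)]{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
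\bibitem[Panchenko(2013)]{Pan} D. Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.} 41, 2013.
\bibitem[Salez(2016)]{Sal} J. Salez. The interpolation method for random graphs with prescribed degrees. \emph{Combin. Probab. Comput.} 25, 2016.
\bibitem[\v{S}ulc and Zdeborov\'a(2010)]{SZ} P. \v{S}ulc and L. Zdeborov\'a. Belief propagation for graph partitioning. \emph{J. Phys. A} 43, 2010.
\bibitem[Wormald(1999)]{Wor} N. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, 1999.
\bibitem[Zdeborov\'a and Boettcher(2010)]{ZB} L. Zdeborov\'a and S. Boettcher. A conjecture on the maximum cut and bisection width in random regular graphs. \emph{J. Stat. Mech.}, P02020, 2010.
\end{thebibliography}

\appendix

\section{Omitted proofs from Sections \ref{sec:background} and \ref{sec:limits}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
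(i) For either problem, let $\rho(u,v)=\sigma_u\sigma_v$ if this product is constant over the optimizers, and $\rho(u,v)=0$ otherwise. Having a constant product is an equivalence relation, so $\rho$ is a direct sum of positive semidefinite blocks of rank one. Adding an edge of sign $J$ raises the optimum by $(|\rho|-J\rho)/2$.

Take $m=dn/2-\lceil\sqrt n\rceil$. The derivative in $t$ of the expected optimum of $G(n,m,t)$ is $-\frac m2\E\rho(u,v)$, where $u,v$ carry two distinct random free half-edges of $G(n,m-1,t)$. Positive semidefiniteness gives $\E\rho(u,v)\ge-n^{-1/2}$, so the derivative is at most $O(\sqrt n)$. Now use (F1).

(ii) At $t=0$, a fixed $\sigma$ frustrates at most an $x$-fraction of the edges with probability at most $2^{-(1-h_2(x))dn/2}$, where $h_2$ is the binary entropy and $x<1/2$. For small $x$ this is $o(2^{-n})$, so $c_*>0$. The constant configuration gives the upper bound.

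(iii) The cost is unchanged by $J_{uv}\mapsto\tau_u\tau_vJ_{uv}$. Fix the graph and take $\tau$ uniform. The law of the new signs has density $\sum_Ft^{|F|}\prod_{uv\in F}J_{uv}$ with respect to the uniform law, where $F$ runs over the edge sets with all degrees even. Each such $F$ is an edge-disjoint union of cycles. So the relative entropy is at most
\[
\log\sum_Ft^{2|F|}\le Y:=\sum_{\text{cycles }Z}t_1^{2|Z|}.
\]
There are at most $dn(d-1)^{k-1}$ cycles of length $k$, and for fixed $k$ their expected number is $O(1)$. Since $(d-1)t_1^2<1$, we get $\E Y=o(n)$. The cost is $1$-Lipschitz in each sign. By the bounded differences bound on its moment generating function and the entropy inequality, its means under the two laws differ by $O(\sqrt{nY})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
(a) Before the limit, the function in question is the landscape of $B$ over $\Gamma$ with $A$ attached. If $U_A$ is rational and $N$ is large, one more copy of $A$ changes the law of $\Gamma$ by at most $1/(L+1)$ in total variation. Real potentials follow by continuity.

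(b) Only $O(\sqrt N)$ half-edges lie outside ordinary edges, and there are few short cycles. So with probability $1-o(1)$ the chosen vertices induce the given forest, and all their other half-edges lie in ordinary edges leading out of it. Condition on this event and delete the forest. What remains is the same model with $n'$ and $m$ reduced by constants, and the severed half-edges form a uniform tuple of its free half-edges. A constant shift of $(n',m)$ changes its law by $O(1/q)$.

(c) Apply the same argument to the vertex of a uniform free half-edge. With probability $1-o(1)$, its other $d-1$ half-edges lie in ordinary edges to other vertices. Thus adding an edge amounts to giving a $d$th leg to a spin that has $d-1$ legs.

(d) Delete two vertices from the model with parameters $(n'+2,m+d)$. With probability $1-o(1)$ this removes $2d$ ordinary edges and leaves the model with parameters $(n',m-d)$. On the complementary event the conditional expected minimum differs from that of this model by $O(1)$. Deleting $d$ random edges from the model $(n',m)$ also gives $(n',m-d)$. So $C(n+2,t)-C(n,t)$ equals, up to $o(1)$, the cost of two $d$-legged spins minus that of $d$ edges. Now use the additivity in (a).
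\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
As in Lemma~\ref{lem:basic}(i), both matrices are direct sums of positive semidefinite blocks of rank one. Given marked gadgets $A_i$ and reals $a_i$, take the disjoint union of $r$ copies of each $A_i$. Test the matrix against the vector that equals $a_i/r$ on the marked spins of the copies of $A_i$. By Lemma~\ref{lem:limit}(a), the entry of two distinct copies has the same law as when the other copies are absent. The diagonal contributes $O(1/r)$. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $P$ be the projection of $\cS_{A\sqcup B}$ to $B$. For a configuration $\tau$ of $A$, let $P_\tau\subseteq P$ be the slice above $\tau$. Form $A_\epsilon$ by adding $\epsilon\mathbf 1\{\sigma\ne\tau\}$ to $U_A$. For all small $\epsilon>0$, the projection of $\cS_{A_\epsilon\sqcup B}$ to $B$ is $P_\tau$ if $P_\tau\neq\emptyset$, and $P$ otherwise. By Lemma~\ref{lem:limit}(a), the expected size of this projection is the same for all $\epsilon\ge0$. Letting $\epsilon\downarrow0$ gives
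\[
\E\big[(|P|-|P_\tau|)\mathbf 1\{P_\tau\ne\emptyset\}\big]=0 .
\]
So almost surely every nonempty slice equals $P$.
\end{proof}

\section{Omitted proofs from Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:cont}}\label{app:cont}

Fix a cavity limit and $p\in[0,1]$. Let $\alpha(p)$ be the mean of $w$ for a spin with $d$ legs of uniform sign, each leg being kept independently with probability $p$.

\begin{lemma}[Interpolation]\label{lem:interp}
$\alpha(p)-\frac d2p^2e\le c_*$.
\end{lemma}

\begin{proof}
Take an even number $\ell$ of spins with $d$ slots each. Join $i$ random disjoint pairs of slots by edges, and turn $j$ further random slots into legs, each kept with probability $p$. All signs are uniform. Let $\psi(i,j)$ be the mean of $w$ for this gadget, and suppose that $u=d\ell-2i-j\ge2$ slots are unused.

Add $r$ further spins, each a port with probability $p$ and isolated otherwise. By \eqref{eq:edge} and Lemma~\ref{lem:psd}, the cost of an edge of uniform sign is a positive semidefinite matrix with entries in $[0,\frac12]$. Test it against the uniform distribution on unused slots minus the uniform distribution on the new spins, and let $r\to\infty$. By Lemma~\ref{lem:limit}(a), the mean entry for two new spins is $p^2e$. We obtain
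\[
\big[\psi(i+1,j)-\psi(i,j)\big]+\frac1u+p^2e\ge2\big[\psi(i,j+1)-\psi(i,j)\big],
\]
that is,
\[
\psi(i,j+1)\le\frac{\psi(i+1,j)+\psi(i,j)}2+\frac{p^2e}2+\frac1{2u}.
\]
Iterate from $(0,d\ell-\lceil\ell^{2/3}\rceil)$ until $j=0$. The number of unused slots performs a simple random walk for fewer than $d\ell$ steps. Stop if it falls below $\ell^{2/3}/2$. This has probability $o(1)$, and $\psi=O(\ell)$. By additivity, the initial value of $\psi$ is $\ell\alpha(p)+o(\ell)$. At the end the gadget has no legs, so $\psi(i,0)\le\ell\,c(\ell,0)$. Hence $\alpha(p)\le c(\ell,0)+\frac d2p^2e+o(1)$. Take the lower limit in $\ell$.
\end{proof}

By compactness and Lemma~\ref{lem:limit}(d), it suffices to show that in every cavity limit with $t\ge t_1$,
\[
g:=w_d(t,\dots,t)-\tfrac d2(e-t\varphi)\le c_*-\tfrac\kappa2\varphi^2 .
\]
By \eqref{eq:edge} and Lemma~\ref{lem:psd}, applied to two ports, $0\le\varphi\le\frac12$. The polynomial $w_d$ is multilinear and symmetric. It is also even, because the central spin can be flipped. Write $\alpha=\alpha(1)$.

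\paragraph{Degree three.} Here $w_3(s)=\alpha-\chi\sum_{i<j}s_is_j$ for some $\chi$. Lemma~\ref{lem:limit}(c) reads
\[
e-s\varphi=\alpha-\chi(t^2+2ts)-(e-t^2\varphi).
\]
Comparing coefficients gives
\[
\varphi=2t\chi,\qquad D:=2e-\alpha=t^2(\varphi-\chi)=t\big(t-\tfrac12\big)\varphi\in\big[\tfrac{\varphi}{40},1\big].
\]
The first identity shows that $g=\alpha-\frac32e$. So $g\le c_*\le1$, by Lemma~\ref{lem:interp} with $p=1$. A spin with at most one leg costs nothing, so $\alpha(p)=p^3\alpha+3p^2(1-p)e$. For $p=1-x$ with $0\le x\le\frac14$, Lemma~\ref{lem:interp} becomes
\[
c_*\ge(1-3x^2+2x^3)g+3x(1-x)^2D\ge g-3x^2+\tfrac32xD .
\]
Taking $x=D/4$ gives $g\le c_*-\frac3{16}D^2$, as required.

\paragraph{Degree four.} Here $w_4(s)=\alpha-\chi\sum_{i<j}s_is_j+\zeta s_1s_2s_3s_4$. The coefficient of $s$ in Lemma~\ref{lem:limit}(c) gives $\varphi=3t\chi-t^3\zeta$. Therefore, by Lemma~\ref{lem:interp},
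\[
g=\alpha-2e-t^4\zeta\le c_*-t^4\zeta .
\]
Let $P_J$ be a marked spin with two legs, of signs $1$ and $J$. Put
\[
K(P_J,P_{J'})=\frac12\int_0^\infty\E|\rho_x(P_J,P_{J'})|\,dx
\]
and extend bilinearly. This form is positive semidefinite. Its four entries lie in $[0,1]$, because flipping a marked spin costs at most $2$.

A spin with leg signs $J_1,\dots,J_4$ is obtained from $P_{J_1J_2}\sqcup P_{J_3J_4}$ by constraining the product of the marked spins to be $J_1J_3$. Hence
\[
w_4(J_1,\dots,J_4)=2e-(J_1J_2+J_3J_4)\varphi+K(P_{J_1J_2},P_{J_3J_4})+J_1J_3\,f(J_1J_2,J_3J_4)
\]
for some function $f$. Let $a=(P_+-P_-)/2$ and $a'=(P_++P_-)/2$. The coefficients of $J_1J_2J_3J_4$ and $J_1J_2$ give
\[
\zeta=K(a,a)\in[0,1],\qquad \varphi-\chi=K(a,a')\le\sqrt\zeta ,
\]
where the last step is Cauchy--Schwarz. Since $t>\frac12$, we have $\chi=(\varphi+t^3\zeta)/(3t)\le\frac23\varphi+\frac13\zeta$. So $\varphi\le3\sqrt\zeta+\zeta\le4\sqrt\zeta$, and $g\le c_*-\varphi^2/256$. \qed

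\subsection{Proof of Theorem \ref{thm:rebalance}}\label{app:rebalance}

Suppose the theorem fails. For each $\eta$ there is then a $\delta>0$ with counterexamples for arbitrarily large $N$. So there is a cavity limit with $t\le t_2$ and $\varphi=0$ along which
\begin{equation}\label{eq:contra}
c(n,t)\ge c_*/3,\qquad b(n,t)-c(n,t)\ge N^{-1/10}.
\end{equation}
We pass to further subsequences without comment.

\paragraph{The local limit of the ground states.} Let $\cG$ be the set of configurations of $\Gamma$ whose energy is within $\xi_N$ of the minimum. If $\xi_N\to0$ slowly enough, Lemma~\ref{lem:limit}(b) shows that the projections of $\cG$ to randomly placed subtrees converge in law to the sets $\cS_A$. Sampling infinitely many independent locations gives an exchangeable sequence $(J_i,\cS_i)_{i\ge1}$. Here $J_i$ is a signing of $T$, and $\cS_i\subseteq\{\pm1\}^T$ is nonempty and closed. The sequence is i.i.d.\ given a random law $\nu$, which is the limit in law of the empirical distribution of neighborhoods in $\Gamma$. Almost surely $\nu$ is invariant under the automorphisms of $T$.

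A pattern on a set of vertices is \emph{allowed} if it extends to an element of $\cS$.

\begin{lemma}[Constraints on edges]\label{lem:markov}
Almost surely, a configuration belongs to $\cS$ if and only if its pattern on every edge is allowed. Moreover, every edge has at most one allowed frustrated pattern.
\end{lemma}

\begin{proof}
Let $A$ be the gadget of a finite subtree and $v$ one of its vertices. Fixing $\sigma_v=a$ splits $A$ into a disjoint union of gadgets, one for each branch at $v$, with the fixed spin absorbed into their potentials. A leg at $v$ becomes a port with the corresponding one-spin potential. If $a$ is allowed at $v$, then $\{\sigma\in\cS_A:\sigma_v=a\}$ is the projection of the set of minimizers of this union. By Lemma~\ref{lem:product} it is a product over the branches. The first claim follows by adding one edge at a time.

Now let $A$ be the gadget of an edge $uv$, and suppose that a frustrated pattern is allowed. Deleting the edge then lowers the minimum by exactly one, and the minimizers after deletion are exactly the allowed frustrated patterns. They form a product set by Lemma~\ref{lem:product}. The two frustrated patterns do not form a product set.
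\end{proof}

Call a vertex \emph{soft} if both of its values are allowed. A \emph{literal} is a pair $\ell=(v,a)$ with $v$ soft and $a=\pm1$, and its negation is $\neg\ell=(v,-a)$. For adjacent soft vertices, draw an \emph{arc} $(u,a)\to(v,b)$ if the pattern $(a,-b)$ is not allowed on $uv$. The \emph{closure} of a literal is the set of literals reachable from it, including itself. The same definitions apply to $\cG$ on the ordinary part of $\Gamma$.

If $(u,a)\to(v,b)$, then both $(a,b)$ and $(-a,-b)$ are allowed. By Lemma~\ref{lem:markov}, both therefore satisfy the edge.

\paragraph{Gluing.} Let $r=d/2$ if $d$ is even, and $r=d-1$ if $d$ is odd. Take $r$ trees $(J_i,\cS_i)$, each with a marked edge. Subdivide each marked edge, giving its two halves signs whose product is the old sign. If $d$ is even, identify all the midpoints to one vertex $z=z'$. If $d$ is odd, identify half of them to $z$ and the others to $z'$, and join $z$ to $z'$ by a positive edge. The result is a signed $d$-regular tree.

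Its \emph{glued set} consists of the configurations $\sigma$ that restrict to an element of each $\cS_i$, have $\sigma_z=\sigma_{z'}$, and satisfy both halves of every marked edge that was satisfied before subdivision.

\begin{lemma}[Gluing]\label{lem:glue}
There is $\gamma>0$ such that the following holds almost surely. For any measurable choice of the signs of the halves, restrict $\nu^{\otimes r}$ to the tuples with nonempty glued set. Its image under gluing is at most $\nu/\gamma$.
\end{lemma}

\begin{proof}
It suffices to treat each of the $2^r$ fixed choices of signs for the first halves. Truncate the $r$ trees, and take finitely many further truncated trees as well. The glued gadget has the same legs as the disjoint union, so both landscapes are computed from the same $\Lambda_k$. The energy of a glued configuration is at least that of its restriction, with equality exactly under the last two conditions defining the glued set. Before gluing, the joint set of minimizers is a product. So if the glued set is nonempty, it is the set of minimizers on the glued tree, and the sets on the further trees are unchanged.

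As $0\le t\le t_2<1$, the law of the glued signs has bounded density with respect to independent signs of mean $t$. With independent signs, the glued tree and the further trees have the law of the original exchangeable sequence, by Lemma~\ref{lem:limit}(b). This proves the inequality on cylinder events, jointly with the further trees. Those trees determine $\nu$, so it holds conditionally on $\nu$.
\end{proof}

\begin{lemma}[Finite closures]\label{lem:finite}
Almost surely, every literal has a finite closure.
\end{lemma}

\begin{proof}
A \emph{successor} of an arc $(u,a)\to(v,b)$ is an arc from $(v,b)$ to a vertex other than $u$. Iterating defines \emph{descendants}. Two arcs are \emph{incomparable} if they are distinct and neither descends from the other. Let $\mathcal F$ be the set of arcs that start an infinite chain of successors. An arc from $(v,b)$ back to $u$ can only lead to $(u,a)$. So by K\"onig's lemma it suffices to show that $\mathcal F$ is empty.

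For a class $\cB$ of arcs, let $\nu(\cB)\le2$ be the expected number of its arcs on a fixed directed edge. Suppose that $f=\nu(\mathcal F)>0$.

\emph{Step 1: chains that branch at bounded intervals.} Fix $k$. Let $\cB_0$ be the class of all arcs. Let $\cB_{j+1}$ be the class of arcs having two incomparable descendants in $\cB_j$ within $k+1$ steps. These classes decrease, and membership depends only on the descendants of an arc. We claim that if $k$ is large in terms of $f$, then $\nu(\cB_j)\ge f/2$ for all $j$.

Assume this for $j$. From each arc of $\mathcal F$ on the fixed edge, run a ray $v_0,v_1,\dots$ by choosing successors in $\mathcal F$ uniformly at random. This defines a measure $\mu$ of mass $f$. For $i\ge1$, call $v_i$ \emph{rich} if some successor at $v_i$ not taken by the ray is in $\cB_j$ or has a successor in $\cB_j$. Let $X_1<X_2$ be the first two rich indices, possibly infinite, and put $X_0=0$.

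Glue the edge $v_iv_{i+1}$ to $r-1$ independent trees whose marked edges carry arcs of $\cB_j$. Choose the signs so that each midpoint equals $+1$ when the two literals of its arc are true. It then equals $-1$ when both are false. Each tree can supply either value, so the glued set is nonempty and projects onto every $\cS_i$. Thus the arcs on unmarked edges are unchanged. Each of the $r$ marked arcs is replaced by two arcs through the positive literal of its midpoint, and $(z,+1)$ and $(z',+1)$ imply each other.

The side branches at $v_1,\dots,v_i$ are unchanged, and so are the choices available to the ray at those vertices. From the new vertex the ray continues to the old $v_{i+1}$ with probability at least $1/(d-1)$, and then the new vertex is rich. By the invariance of $\nu$, Lemma~\ref{lem:glue} applies at any edge. So for a constant $\gamma'>0$, all $i\ge0$ and $h=1,2$,
\[
\mu(X_{h-1}\le i,\ X_h=i+1)\ge\gamma'f^{r-1}\,\mu(X_{h-1}\le i<X_h).
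\]
Summing over $i$, first for $h=1$ and then for $h=2$, gives $\int X_2\,d\mu\le2f/(\gamma'f^{r-1})$. For $k\ge4/(\gamma'f^{r-1})$, Markov's inequality gives $\nu(\cB_{j+1})\ge\mu(X_2\le k)\ge f/2$. This proves the claim.

Consequently, if the lemma fails, there is a deterministic $k$ for which $\cB_\infty=\bigcap_j\cB_j$ is nonempty with positive probability. Since degrees are finite, each arc of $\cB_\infty$ has two incomparable descendants in $\cB_\infty$ within $k+1$ steps. In the rest of this proof we average over $\nu$.

\emph{Step 2: a family of small density with the same property.} In $\Gamma$, the literals of a strongly connected component are equal throughout $\cG$. By Lemma~\ref{lem:product}, the projection of $\cG$ to two random vertices is a product with probability $1-o(1)$. So the largest component has size $o(n)$ in probability.

Order the components topologically, treating pairs $(v,a)$ that are not literals as singletons. Normalized positions in this order give \emph{ranks} in $[0,1]$ that do not increase along arcs. Any interval of length $\epsilon$ contains the ranks of at most $(2\epsilon+o(1))n$ pairs, in probability. Include the ranks in the local limit.

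Fix $\epsilon>0$, and define the rank of an arc to be that of its head. Every arc of $\cB_\infty$ has a descendant in $\cB_\infty$ whose rank is within $\epsilon$ of the infimum over all such descendants. For an interval $I$, let $\mathcal Y$ be the class of arcs of $\cB_\infty$ which, together with all their descendants in $\cB_\infty$, have rank in $I$. It follows that for some $I=[j\epsilon,(j+2)\epsilon]$, the class $\mathcal Y$ is nonempty with positive probability. Each arc of $\mathcal Y$ has two incomparable descendants in $\mathcal Y$ within $k+1$ steps.

\emph{Step 3: a small dense subgraph.} Take the union of the paths from each arc of $\mathcal Y$ to its descendants in $\mathcal Y$ within $k+1$ steps. Let $W\subseteq T$ be the union of the bi-infinite paths in this subgraph. Then $W$ has minimum degree at least two. Branching twice from any arc of $\mathcal Y$ gives three distinct ends, and hence a nearby vertex of degree at least three in $W$. So each vertex of $W$ is within distance $R=R(k)$ of such a vertex, and also of a literal with rank in $I$. By invariance, for the root $o$,
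\[
\E\big[(\deg_W(o)-2)\mathbf 1\{o\in W\}\big]\ge4\theta\,\mathbb P(o\in W)>0,\qquad \theta:=\frac1{4|B_R(o)|}.
\]
Note that $\theta$ does not depend on $\epsilon$.

Approximate the edge set of $W$ in measure by a rule of finite radius that is almost surely continuous in the ranks. We may require the rule to use only vertices within distance $R$ of a literal whose rank is within $\epsilon$ of $I$. Applied to $\Gamma$, it gives subgraphs $W_N$ with at most $O_k(\epsilon)n$ vertices, with probability $1-o(1)$, such that
\[
\liminf\frac1n\E\big[|E(W_N)|-(1+\theta)|V(W_N)|\big]>0 .
\]
For small $\epsilon$ this contradicts (F3).
\end{proof}

The next lemma is the only place where we use $\varphi=0$.

\begin{lemma}[Symmetry]\label{lem:sym}
Almost surely, $\nu$ is invariant under $(J,\cS)\mapsto(J,-\cS)$.
\end{lemma}

\begin{proof}
The kernel $\frac12\int_0^1\E\rho_x(A,B)\,dx$ is positive semidefinite, and its value on two ports is $\varphi=0$. By Cauchy--Schwarz it vanishes whenever $B$ is a port. A leg is equivalent to an edge to a port. So by \eqref{eq:edge}, changing the sign of one leg never changes $w(A)$.

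The function $U\mapsto\E\min_s(\Lambda_k(s)+U(s))$ determines the law of $\Lambda_k$. Indeed, $\min\Lambda_k=0$, and for almost every $U$ the partial derivative in $U(s_0)$ is
\[
\mathbb P\big(\Lambda_k(s)-\Lambda_k(s_0)>U(s_0)-U(s)\text{ for all }s\ne s_0\big).
\]
So the law of $\Lambda_k$ is invariant under negating any one coordinate. Negating all legs of one tree negates its set of minimizers and fixes those of the other trees. Thus replacing $\cS_1$ by $-\cS_1$ preserves the law of the exchangeable sequence. The other terms determine $\nu$, which proves the lemma.
\end{proof}

\paragraph{A symmetric solution.} Give the literals independent weights, uniform on $[0,1]$, and let $\omega(\ell)$ be the total weight of the closure of $\ell$. At each soft vertex choose the literal with the smaller value of $\omega$. At the other vertices take the allowed value. Call the result $\bar\sigma$. Ties have probability zero, since $\neg\ell$ is not in the closure of $\ell$. If $\ell$ is chosen and $\ell\to\ell'$, then also $\neg\ell'\to\neg\ell$, so
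\[
\omega(\ell')\le\omega(\ell)<\omega(\neg\ell)\le\omega(\neg\ell').
\]
Thus $\ell'$ is chosen too, and $\bar\sigma\in\cS$ by Lemma~\ref{lem:markov}. By Lemma~\ref{lem:sym}, $\E[\bar\sigma_o\mid\nu]=0$.

Call $v$ \emph{$R$-raising} if some element of $\cS$ agrees with $\bar\sigma$ outside $B_R(v)$ and has a larger sum on $B_R(v)$. Define \emph{$R$-lowering} in the same way. We claim that there are $R$ and $\pi>0$ such that, with probability at least $\pi$, both kinds of vertices have $\nu$-density greater than $\pi$.

By \eqref{eq:contra}, a ground state frustrates a positive fraction of the edges on average. So with positive probability, $\nu$ gives positive mass to an edge having an allowed frustrated pattern. Glue $r$ such edges. When all of them are frustrated, the common value of $\sigma_z=\sigma_{z'}$ is arbitrary. By Lemma~\ref{lem:glue}, with positive $\nu$-probability $\cS$ therefore contains two configurations $\tau,\tau'$ that differ exactly on $\{z,z'\}$ and have different sums there.

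Starting from $\bar\sigma$, make true the closures of the literals of $\tau$ at $z$, $z'$ and their neighbors. These closures are finite, and they are consistent because they are all true in $\tau$. The result lies in $\cS$, and so does the configuration obtained from it by flipping $\{z,z'\}$. At least one of these two finite modifications of $\bar\sigma$ changes the sum. So one of the two kinds of vertices has positive density for some $R$. By Lemma~\ref{lem:sym} the two densities are equal, which proves the claim.

\paragraph{Returning to the finite graph.} Call a configuration of the ordinary part of $\Gamma$ \emph{admissible} if its pattern on every ordinary edge is allowed by $\cG$. Call $v$ \emph{$R'$-good} if $B_{R'+1}(v)$ is a tree whose vertices all have $d$ ordinary edges, and every pattern on this ball that is allowed edge by edge is allowed. By Lemma~\ref{lem:markov}, for fixed $R'$ all but $o(n)$ vertices are $R'$-good, in probability.

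If $v$ is $R'$-good, then two admissible configurations that agree outside $B_{R'}(v)$ have \emph{exactly} the same energy $H$. Otherwise, extend the worse pattern on $B_{R'+1}(v)$ to an element of $\cG$ and substitute the better one. This lowers the energy by at least $1>\xi_N$, which is impossible.

Define $\bar\sigma$ on $\Gamma$ by the same rule as above. Since closures are finite in the limit, the empirical distribution of neighborhoods converges jointly with $\bar\sigma$. In particular, $\frac1n\sum_v\bar\sigma_v\to0$ in probability.

Start from a ground state of $\Gamma$. Go through the soft $R'$-good vertices $v$ whose chosen literal has its closure inside $B_{R'}(v)$, and make each of these closures true. Every step preserves admissibility, and hence $H$. No step undoes an earlier one, because only chosen literals are made true. For any $\epsilon>0$ and large $R'$ and $N$, the resulting $\sigma$ agrees with $\bar\sigma$ outside $\epsilon n$ vertices with probability at least $1-\epsilon$.

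Take $\epsilon$ small in terms of $R$ and $\pi$. With probability at least $\pi/2$, we then have $|\sum_v\sigma_v|\le3\epsilon n$, and there are at least $\pi n/2$ raising and $\pi n/2$ lowering vertices $v$ that are $R$-good and have $\sigma=\bar\sigma$ on $B_{R+1}(v)$. Within each kind, a fraction depending only on $R$ have disjoint $(R+1)$-balls. Each corresponding move preserves $H$ and changes the sum by at least $2$ and at most $O_R(1)$. Applying moves of the appropriate kind one at a time, we reach $|\sum_v\sigma_v|=O_R(1)$. A further $O_R(1)$ flips balance $\sigma$.

Thus, with probability at least $\pi/2$, the balanced cost of the ordinary part exceeds its cost by $O(N^{1/10})$. By (F1) and Chebyshev's inequality, $n\,b(n,t)-n\,c(n,t)=O(\sqrt n)$. This contradicts \eqref{eq:contra}. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:gnn}}\label{app:main}

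\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t_2=1-c_*/2$, and take $\kappa$ and $\eta$ from Theorems~\ref{thm:cont} and~\ref{thm:rebalance}. Given $\epsilon\in(0,1)$, set
\[
\lambda=\tfrac1{12}\min(\kappa\eta^2\epsilon,\,c_*),\qquad S=\lceil1/(\lambda\epsilon)\rceil,\qquad\delta=\lambda2^{-S-2}.
\]
Let $N$ be a large power of two, and consider even $n\in[N,2^SN]$. Write $\Delta(n,t)=c_*-C(n,t)/n$. We use four estimates, all uniform as $N\to\infty$.
\begin{enumerate}[label=(\arabic*),itemsep=0ex]
\item $\Delta(n,t_2)\ge c_*/2-o(1)$, by Lemma~\ref{lem:basic}(ii) and \eqref{eq:Cc}.
\item $\Delta(n,t)\le o(1)$ for $0\le t\le t_1$, by Lemma~\ref{lem:basic}(iii).
\item $|\partial_t\Delta|\le1+o(1)$, since each sign changes the minimum by at most one and $d\le4$.
\item $(n+2)\Delta(n+2,t)\ge n\Delta(n,t)+\kappa\varphi(n,t)^2-o(1)$ for $t\ge t_1$, by Theorem~\ref{thm:cont}.
\end{enumerate}

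Go through the $S$ dyadic blocks $[n_0,2n_0)$ in order, starting with $t=t_2$. Call a block \emph{active} if, at the current $t$, either $|\varphi(n,t)|>\eta$ for more than an $\epsilon$-fraction of its even $n$, or $\Delta(n,t)>c_*/2$ for one of them. After an active block, decrease $t$ by $\lambda$. After any other block, keep $t$.

We check by induction that $t>t_1$ and $\Delta(n,t)\ge\lambda2^{-S}-o(1)$ throughout. Initially $\Delta\ge\lambda$ by (1), and hence $t>t_1$ by (2). While $t$ is fixed, $n\Delta$ is nondecreasing up to $o(n)$ by (4). At the end of an active block, (4) gives
\[
\Delta(2n_0,t)\ge\tfrac14\min(\kappa\eta^2\epsilon,c_*)-o(1)=3\lambda-o(1).
\]
After $t$ is decreased, (3) gives $\Delta\ge\lambda$ again, and (2) shows that the new $t$ still exceeds $t_1$. This completes the induction. In particular, at most $1/\lambda\le\epsilon S$ blocks are active.

Let $\cN$ contain the even $n$ in inactive blocks that have $|\varphi(n,t)|\le\eta$. For these $n$ we have $c(n,t)\ge c_*/2-o(1)$, so Theorem~\ref{thm:rebalance} applies. Together with Lemma~\ref{lem:basic}(i), it gives
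\[
b(n,1)\le b(n,t)+o(1)\le c(n,t)+\delta+o(1)\le c_*-3\delta+o(1).
\]
On the other hand,
\[
c(n,-1)\ge c(n,0)-o(1)\ge c_*-o(1).
\]
By (F1) and (F2), $\MB(G_{n,d})\le dn/2-\MC(G_{n,d})-\delta n$ with probability $1-o(1)$.

Carry out this construction for $N=2^{jS}$ and all large $j$. The active blocks account for logarithmic density at most $\epsilon$, and the omitted sizes in inactive blocks for at most $\epsilon/\log2$. So $\cN$ has lower logarithmic density at least $1-3\epsilon$. Finally, replace $\epsilon$ by $\epsilon/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gnn}]
Put $\tilde h_{l,f,g,k}=(-1)^kh_{l,f,g,k}$. On a tree, let $D$ be the diagonal $\pm1$ matrix of the bipartition, so that $DAD=-A$. Since the activation is odd, induction on the layers gives
\[
\Phi(\tilde h,A,DX)=D\,\Phi(h,A,X).
\]
Also, $DX$ has the law of $X$, and the tie-breaking rule transforms in the same way. So if an edge has a large enough tree neighborhood, the probability that $h$ cuts it equals the probability that $\tilde h$ leaves it uncut. In expectation, all but $o(n)$ edges have such a neighborhood. The expected size of the cut produced by $h$ is therefore at least $dn/2-\E\MC(G_{n,d})-o(n)$. For $n\in\cN$, Theorem~\ref{thm:main} bounds this below by $\E\MB(G_{n,d})+\delta n-o(n)$.
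\end{proof}

\end{document}
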